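\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb, amsmath, amsthm}
\usepackage{algorithm, algpseudocode}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}[lemma]{Definition}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}

\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\srank}{sr}
\DeclareMathOperator{\rank}{rank}
\newcommand{\real}{\mathbb{R}}
\newcommand{\integer}{\mathbb{Z}}
\newcommand{\E}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\pr}[1]{P\left[#1\right]}
\newcommand{\ball}{\mathcal{B}}
\newcommand{\tb}{\bar{t}}

\begin{document}

\title{Sharp Limits for Compressed Sensing with Training Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Welper showed that sparse solutions of $Ax=b$ that are assembled from $p$ random components, each of length $n$ and expected sparsity $s$, can be computed efficiently after training on $q\ge p$ easy problems. Since these solutions are unique, training can only save computation, and it was not known how much of it is needed.

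We determine this number for binary combinations of components with random signs. If each training problem has at most $\tb$ components and $\log(n/s)/\log(n/(s\tb))$ tends to a non-integer $\tau$, the threshold is $\lceil\tau\rceil\,p/\tb$. Above it, an explicit training set works for every matrix that allows $\ell_1$ recovery at the training sparsity. Below it, assuming that learning with errors is hard, every polynomial time algorithm fails for a random matrix that satisfies Welper's assumptions, even though the target is only a constant factor less sparse than the training problems. For $\tb=1$, Welper's bound $q=p$ is asymptotically optimal.
\end{abstract}

\section{Introduction}

Given $A\in\real^{m\times n}$ with $m<n$ and $b\in\real^m$, compressed sensing asks for the solution of
\begin{equation}\label{eq:cs0}
  \min_{x\in\real^n}\|x\|_0\quad\text{subject to}\quad Ax=b .
\end{equation}
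The worst case is $NP$-hard \cite{Natarajan}. Replacing $\|\cdot\|_0$ by $\|\cdot\|_1$ gives a tractable problem, but it has the correct solution only under conditions on $A$ that are stronger than uniqueness of sparse solutions \cite{FR}.

Welper \cite{Welper21} proposed to bridge this gap by training. In his model, $x=Xz$ combines a few columns of an unknown sparse random matrix $X\in\real^{n\times p}$. The learner also receives $q$ training problems $B=AXZ$, of which sufficiently many are solvable by $\ell_1$-minimization. If their solutions have rank $p$, the sparse factorization of \cite{SWW} reveals $X$, and a second $\ell_1$-minimization finds $z$. The paper \cite{Welper23} iterates this step along a tree of problem classes.

Two questions remain. First, the method needs $q\ge p$, and \cite[Section 5.2]{Welper21} leaves smaller training sets for future work. Second, neither paper proves that any training is necessary in this model. The assumptions make $x$ the unique solution of \eqref{eq:cs0}, so information theory alone gives no lower bound. Worst case hardness gives none either, because the entries of $Xz$ are i.i.d.

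We answer both questions. Suppose that the components have expected sparsity $s$ and that each training problem contains at most $\tb$ of them. Then $p/\tb$ problems show every component once. We prove that an efficient learner must see a component on average
\[
  \left\lceil\frac{\log(n/s)}{\log(n/(s\tb))}\right\rceil
\]
times, and that this suffices away from the jumps of the ceiling. The lower bound holds against all polynomial size circuits, even if they are given $Z$ and the solutions of all training problems. It assumes the hardness of learning with errors (LWE) \cite{Regev}. Some such assumption is unavoidable, since no training would be needed if $P=NP$.

The main construction is an integer matrix that is injective on sparse vectors, but cannot be distinguished efficiently from a matrix that destroys almost all information about them. For this matrix, any substantial uncertainty that the training leaves about $x$ becomes a computational obstruction.

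Section \ref{sec:setup} describes the model and the algorithms, and Section \ref{sec:compare} relates them to earlier work. The results are stated in Section \ref{sec:main} and proven in Section \ref{sec:proofs}.

\section{Problem Setup and Algorithms}\label{sec:setup}

\paragraph{Data Model}

We fix exponents $0\le\gamma<\alpha<\beta<\min\{2\alpha,1/2\}$, let $n\to\infty$ and set
\begin{equation}\label{eq:sizes}
  \theta=\frac sn=n^{-\alpha},\qquad p=\lfloor n^\beta\rfloor,\qquad \tb=\lfloor n^\gamma\rfloor,\qquad \tau=\frac{\alpha}{\alpha-\gamma}.
\end{equation}
Up to its boundary, this is the full range of $\alpha$ and $\beta$ allowed in \cite{Welper21}; see Section \ref{sec:feasible}. The \emph{component matrix} $X\in\real^{n\times p}$ has i.i.d.\ entries that are zero with probability $1-\theta$ and, unless stated otherwise, $\pm1$ with probability $\theta/2$ each. Its columns are denoted by $X_k$.

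A \emph{combinator} is a vector $z\in\{0,1\}^p$ with exactly $t$ ones, where $\tb\le t\le\tb\log n$. (Our $t$ and $\tb$ are called $t/2$ and $\tb/2$ in \cite{Welper21}.) The \emph{target} is $x=Xz$, with right hand side $b=Ax$. The training problems are the columns of $B=AXZ$, where the \emph{training design} $Z\in\real^{p\times q}$ is deterministic and has $\tb$-sparse columns. Their solutions are the columns of $Y=XZ$. We say that problem $l$ \emph{contains} component $k$ if $Z_{kl}\ne0$.

\paragraph{The Sensing Matrix}

We consider three properties of $A$.
\begin{enumerate}[label=(M\arabic*)]
  \item\label{M1} Every $2s\tb$-sparse vector $v$ is the unique minimizer of $\|y\|_1$ subject to $Ay=Av$.
  \item\label{M2} For some $u\ge2st$, any $2u$ columns of $A$ are linearly independent.
  \item\label{M3} The stable rank $\srank(A)=\|A\|_F^2/\|A\|^2$ is at least $s\tb/\log n$.
\end{enumerate}
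With high probability, \ref{M1} makes the training problems easy and \ref{M2} makes the target the only $u$-sparse solution of $Ax=b$. Together, the three properties imply all requirements on $A$ in \cite{Welper21}. Our hard matrix has all three, while our algorithms need only \ref{M1}.

\paragraph{Learning the Component Matrix}

For an integer $d>\tau$, let $q_1,\dots,q_d$ be the $d$ smallest primes that are at least $p/\tb$. The design $Z^{(d)}$ has one problem $(i,a)$ for each $i\le d$ and each residue $a$ modulo $q_i$:
\begin{equation}\label{eq:design}
  Z^{(d)}_{k,(i,a)}=\begin{cases}1&\text{if }k\equiv a\pmod{q_i},\\0&\text{otherwise.}\end{cases}
\end{equation}
Its columns are $\tb$-sparse, and $q=\sum_iq_i=(d+o(1))p/\tb$ by the prime number theorem. Each component is contained in $d$ problems, and the intersection of the supports of their solutions is nearly the support of the component. Algorithm \ref{alg:train} searches for these large intersections. It does not use $Z$.

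\begin{algorithm}[ht]
\begin{algorithmic}
  \Function{Train}{$B$, $s$, $d$}
    \State For each $l$, let $Y_l$ minimize $\|y\|_1$ subject to $Ay=B_l$.
    \For{each set $D$ of $d$ problems}
      \State Set $(V_D)_j=\sign(Y_{j,\min D})$ if $Y_{jl}\ne0$ for all $l\in D$, else $(V_D)_j=0$.
    \EndFor
    \State \Return the matrix $V$ whose columns are the $V_D$ with $\|V_D\|_0\ge s/2$.
  \EndFunction
\end{algorithmic}
\caption{Training with fewer problems than components.}\label{alg:train}
\end{algorithm}

\paragraph{Sparse Recovery Given Approximate Components}

A small fraction of the learned entries may be wrong. Algorithm \ref{alg:recover} identifies the components of the target by correlation. Their accumulated errors form one more easy problem.

\begin{algorithm}[ht]
\begin{algorithmic}
  \Function{Recover}{$b$, $V$, $s$}
    \State Let $v$ be the sum of all columns $V_D$ with $\langle V_D,A^+b\rangle>\frac{s}{2n}\rank(A)$.
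    \State Let $e$ minimize $\|y\|_1$ subject to $Ay=b-Av$.
    \State \Return $v+e$.
  \EndFunction
\end{algorithmic}
\caption{Sparse recovery, with $A^+$ the pseudoinverse of $A$.}\label{alg:recover}
\end{algorithm}

\paragraph{The Hardness Assumption}

We write $\integer_Q$ for the integers modulo $Q$, represented by $0,\dots,Q-1$.

\begin{definition}\label{def:lwe}
Let $G\in\integer_Q^{\lambda^2\times\lambda}$, $\sigma\in\integer_Q^\lambda$ and $g\in\integer_Q^{\lambda^2}$ be uniform, and let $e\in\integer^{\lambda^2}$ consist of rounded centered Gaussians of variance $\lambda$, all independent. We call LWE \emph{$S$-hard} if, for all large $\lambda$ and all primes $\lambda^2\le Q\le S(\lambda)$, no circuit of size $S(\lambda)$ distinguishes $(G,G\sigma+e\bmod Q)$ from $(G,g)$ with advantage $1/S(\lambda)$.

The \emph{LWE assumption} states this for every polynomial $S$. The \emph{subexponential LWE assumption} states it for $S(\lambda)=\exp(\lambda^\zeta)$ with some $0<\zeta<1$.
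\end{definition}

Both assumptions are standard in cryptography. By \cite{Regev}, the first holds unless polynomial size quantum circuits approximate the length of the shortest vector of every lattice within a polynomial factor.

\section{Comparison with Cryptography and Group Testing}\label{sec:compare}

To our knowledge, no lower bound on the number of training problems was known for this model. The closest results, and the sources of our tools, are the following.

\begin{itemize}
\item Gupte, Vafa and Vaikuntanathan \cite{GVV} derive average case hardness of sparse linear regression from lattice problems. Their instances allow noise and have either ill-conditioned matrices or many sparse solutions. The lower bounds in \cite{KKMR} concern the preconditioned Lasso. We need hardness against all efficient algorithms with exact measurements, i.i.d.\ signals and unique solutions, for a matrix on which $\ell_1$-minimization works at a constant fraction of the sparsity. It must also survive the release of $Y$. The algorithm of \cite{CMS} for random supports controls the prediction error and does not imply exact recovery.

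\item Replacing an injective map by an indistinguishable lossy one is due to Peikert and Waters \cite{PW}. Noisy low rank matrices serve this purpose in \cite{GKPV}, and Micciancio and Peikert \cite{MP} prove one-wayness modulo $Q$ by counting images. Real measurements also reveal the quotients by $Q$. For a dense matrix, counting these quotients costs about $\frac12\log(st)$ per row, which over the $4st$ rows required by \ref{M2} exceeds the entropy of $x$. We avoid this by placing small LWE blocks on an expander.

\item Each row of $Y=XZ$ resembles a group test with pools of size $\tb$. The design \eqref{eq:design} is the Chinese remainder sieve of \cite{EGH}, and intersecting supports is the usual COMP decoder. Group testing has a counting bound $\tau p/\tb$ \cite{GGJZ}, and integer rounding appears in the bounds for exact recovery in \cite{Gebhard,TTS}. These results do not bound our learner, who does not have to determine the rows of $X$ and who holds a vector $b$ that already determines the target.

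\item Factorization with $q<p$ is over-complete dictionary learning. Overlaps of supports are used for this task in \cite{AGM} and, for sparse binary factors, in \cite{MT}. Proposition \ref{prop:exact} below is a simple result of this type and uses the median estimator familiar from sketching \cite{CCF}. Our sharp constant comes from not requiring an exact factorization.

\item Cryptographic examples in which additional samples save computation go back to \cite{DGR}, and \cite{ACL} proves an advantage of easy examples for gradient descent on parities. Our lower bound concerns a given data model and identifies the leading constant.
\end{itemize}

\section{Main Result}\label{sec:main}

All statements are for sufficiently large $n$, and logarithms are natural. The generic constants $c,C>0$ may depend on the fixed parameters but not on $n$. A probability is \emph{negligible} if it is $n^{-\omega(1)}$. Lower bounds for polynomial size circuits also apply to randomized polynomial time algorithms.

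\begin{theorem}\label{th:lower}
Make the LWE assumption and fix $0<\delta<1$. There are $\kappa,c>0$, depending only on $\alpha,\gamma,\delta$, with the following property. For $t\ge\kappa\tb$ and every constant $\rho\ge2$, there is an efficiently samplable random matrix $A$, independent of $X$, with $O(st\log n)$ rows and entries in $\{0,\dots,n^4\}$, such that:
\begin{enumerate}
  \item With probability $1-o(1)$, it satisfies \ref{M1}--\ref{M3} with $u=\lceil\rho st\rceil$.
  \item Let $Z$ be any training design with integer entries of size $n^{o(1)}$ and
  \begin{equation}\label{eq:few}
    q\le(\lceil\tau\rceil-\delta)\,\frac p\tb .
  \end{equation}
  Then, for all but a fraction $e^{-ct}+o(1)$ of the combinators $z$, every polynomial size circuit with input $(A,Z,XZ,AXz)$ returns $Xz$ only with negligible probability over $A$ and $X$.
\end{enumerate}
Under the subexponential LWE assumption, the same holds with $\rho=c'\log n/\log\log n$ for some $c'>0$.
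\end{theorem}

The parameter $\rho$ shows that a safety margin in the uniqueness assumption does not help. The next theorem is the matching upper bound, and it is unconditional.

\begin{theorem}\label{th:upper}
Let $d=\lfloor\tau\rfloor+1$ and $Z=Z^{(d)}$, so that $q=(d+o(1))p/\tb$. For every $A$ with \ref{M1} and every combinator $z$, Algorithms \ref{alg:train} and \ref{alg:recover} return $Xz$ with probability $1-o(1)$. They use $q+1$ linear programs and polynomially many further arithmetic operations.
\end{theorem}

Thus, if $\tau$ is not an integer and $t/\tb\to\infty$, however slowly, efficient recovery changes from impossible for almost every combinator to possible for each of them at
\[
  q=(\lceil\tau\rceil+o(1))\,\frac p\tb .
\]
The constant is $2$ for $0<\gamma<\alpha/2$, it is $3$ for $\alpha/2<\gamma<2\alpha/3$, and so on. For integers $\tau\ge2$, we only show that it lies between $\tau$ and $\tau+1$. The remaining case $\tau=1$ shows that the original result is optimal as a statement about all its instances.

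\begin{corollary}\label{cor:necessary}
Make the LWE assumption, and let $\tb=1$ and $0<\delta<1$. For every sufficiently large constant $t$, there is a random matrix $A$ that satisfies, together with $Z=I_p$, the assumptions of \cite[Theorem 4.3]{Welper21} with probability $1-o(1)$. With at most $(1-\delta)p$ of these training problems, polynomial size circuits have negligible success probability for all but a fraction $\delta$ of the combinators. With no training problems, this holds for all combinators.
\end{corollary}

Theorem \ref{th:upper} is restricted to binary combinators and random signs. At the price of a larger constant, both restrictions can be removed.

\begin{proposition}\label{prop:exact}
Let the non-zero entries of $X$ have an arbitrary distribution, and let $A$ satisfy \ref{M1}. There is a constant $d=d(\alpha,\gamma)$ such that $X$ can be computed exactly, up to the order of its columns, from the $O(p/\tb)$ problems $AXZ^{(d)}$. The cost is as in Theorem \ref{th:upper} and the success probability is $1-o(1)$.
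\end{proposition}

Once $X$ is known, the recovery step \cite[Proposition 4.1]{Welper21} applies unchanged to real valued $z$. Finally, the presence of easy problems, which is Assumption (A4) in \cite{Welper21}, cannot be traded for a larger training set.

\begin{theorem}\label{th:no-easy}
Make the LWE assumption, let $\tb=1$ and let $t\ge1$ be constant. There is an efficiently samplable random matrix $A$ that satisfies \ref{M2} and \ref{M3} with probability $1-o(1)$, such that for every combinator $z$, every polynomial size circuit with input $(A,AX)$ returns $Xz$ only with negligible probability.
\end{theorem}

Such a circuit can compute $b$, and also the training data $AXZ$ for any $Z$ of polynomial bit size.

\section{Proof of the Main Results}\label{sec:proofs}

Section \ref{sec:matrix} constructs the sensing matrix, and Section \ref{sec:entropy} estimates the uncertainty that remains after training. They are combined in Section \ref{sec:lower}. Section \ref{sec:algorithms} analyzes the algorithms, Section \ref{sec:feasible} verifies the assumptions of \cite{Welper21}, and Section \ref{sec:technical} contains two standard lemmas.

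\subsection{A Sensing Matrix with a Lossy Twin}\label{sec:matrix}

Let $\ball(w)=\{x\in\integer^n:\|x\|_1\le w\}$ and $\Delta=\lceil16\log n\rceil$, and let $Q\in[n^2,2n^2]$ be prime.

\begin{proposition}\label{prop:matrix}
Let $r_0,r,\lambda$ be positive integers with $r_0\le n/\log^2n$, $\lambda\ge\log^2n$ and $\lambda^3\le r\le n$. There are random matrices $A$ and $A'$ with $O(r_0\log n+r)$ rows, $n$ columns and entries in $\{0,\dots,n^4\}$, with $A$ efficiently samplable, such that:
\begin{enumerate}[label=(\roman*)]
  \item With probability $1-o(1)$, $\ell_1$-minimization with $A$ recovers all $r_0$-sparse vectors, any $r$ columns of $A$ are linearly independent, and $\srank(A)\ge r_0$.
  \item Except with negligible probability, for all $w\le r$ and an absolute constant $C$,
  \begin{equation}\label{eq:image}
    \log|A'\ball(w)|\le Cr_0\log n\,\log\left(2+\frac w{r_0}\right)+Cr\log\lambda .
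  \end{equation}
  \item A circuit that distinguishes $A$ from $A'$ with advantage $\epsilon$ yields a circuit, larger by $n^{O(1)}$, with advantage $\epsilon/(n\Delta)$ in Definition \ref{def:lwe}.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Construction.} Let $F$ be the $0/1$ adjacency matrix of the random graph of order $2r_0$ in Lemma \ref{lemma:expander}. It has $m_0=128r_0\Delta$ rows and $\Delta$ ones in each column.

Put $\ell=\lambda^2$ and $r_1=\lceil3r/(\ell\Delta)\rceil$, and take an independent graph of order $r_1$ from the same lemma, with maps $h_i$ and neighborhoods $\Gamma$. The matrix $U$ has a block of $\ell$ rows for each right vertex $(i,a)$. Its column $j$ contains an independent uniform vector $g_{ij}\in\{0,\dots,Q-1\}^\ell$ in block $(i,h_i(j))$, for $i=1,\dots,\Delta$, and is zero elsewhere. Since $\Delta\le\lambda$ and $\ell\Delta\le r$, the number $m_1=64r_1\ell\Delta$ of rows satisfies $192r\le m_1\le256r$.

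The matrix $U'$ is defined in the same way from the vectors
\[
  g'_{ij}=G\sigma_{ij}+e_{ij}\bmod Q,
\]
with one common $G$ and independent $\sigma_{ij},e_{ij}$ as in Definition \ref{def:lwe}. We regard both as real matrices and set
\[
  A=\begin{bmatrix}n^4F\\U\end{bmatrix},\qquad A'=\begin{bmatrix}n^4F\\U'\end{bmatrix}.
\]

\emph{Proof of (i).} With probability $1-O(1/n)$, both graphs expand as in Lemma \ref{lemma:expander}. We use the following result of \cite{BGIKS}; see also \cite[Theorem 13.10]{FR}. If a bipartite graph has left degree $\Delta$ and, for some $\epsilon<1/6$, all left sets $T$ with $|T|\le2r_0$ have at least $(1-\epsilon)\Delta|T|$ neighbors, then every $r_0$-sparse vector is the unique $\ell_1$-minimizer for its adjacency matrix. This applies to $F$. Additional rows only shrink the feasible set, so the conclusion also holds for $A$.

Next, fix a non-zero $v\in\integer_Q^n$ with support $T$ of size at most $r$. The blocks of $Uv\bmod Q$ indexed by $\Gamma(T)$ are independent and uniform. Expansion of $T$, or of a subset of size $r_1$, gives
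\[
  \ell\,|\Gamma(T)|\ge\tfrac78\,\ell\Delta\min\{|T|,r_1\}\ge2|T| .
\]
Hence some such $v$ has $Uv\equiv0\pmod Q$ with probability at most $\sum_{i\ge1}(nQ)^iQ^{-2i}\le2/n$. Otherwise, any $r$ columns of $U$ have an $r\times r$ minor that is non-zero modulo $Q$, and so they are independent over $\real$.

The row sums of $F$ are binomial with mean $n/(128r_0)\ge(\log^2n)/128$. By the Chernoff bound, with probability $1-o(1)$ they are all at most twice their mean. Bounding $\|F\|^2$ by the product of the largest row and column sums, we obtain $\|F\|^2\le\Delta n/(64r_0)$. As $\|F\|_F^2=n\Delta$, this gives $\srank(F)\ge64r_0$. Moreover, $\|U\|\le Q\sqrt{n\ell\Delta}\le n^4\|F\|$, so that $\srank(A)\ge\srank(F)/2$.

\emph{Proof of (ii).} Let $x\in\ball(w)$. Then $\|Fx\|_1\le\Delta w\le m_0w/r_0$. By Lemma \ref{lemma:count}, the vector $Fx$ has at most $(2e(1+w/r_0))^{m_0}$ possible values, which gives the first term of \eqref{eq:image}.

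Let $E$ be the matrix with the block pattern of $U'$ and the vectors $e_{ij}$ in place of $g'_{ij}$. Except with the negligible probability $2n\ell\Delta e^{-\lambda/2}$, all its entries are bounded by $\lambda$. The integer vector $U'x$ is determined by the following data:
\begin{enumerate}[label=(\alph*)]
  \item the sum $\sum_{j:\,h_i(j)=a}x_j\sigma_{ij}\in\integer_Q^\lambda$ for each block $(i,a)$;
  \item the integer vector $Ex$;
  \item the vector of quotients $\lfloor U'x/Q\rfloor$.
\end{enumerate}
Indeed, (a) and (b) determine $U'x\bmod Q$. There are $m_1/\ell$ blocks, so (a) has at most $Q^{m_1/\lambda}\le e^{m_1}$ values. Each column has at most $\ell\Delta\le\lambda^3$ non-zero entries, and therefore
\[
  \|Ex\|_1\le\lambda^4r\le\lambda^4m_1,\qquad
  \big\|\lfloor U'x/Q\rfloor\big\|_1\le\lambda^3r+m_1\le\lambda^4m_1 .
\]
By Lemma \ref{lemma:count}, the vector $U'x$ has at most $e^{m_1}(2e(1+\lambda^4))^{2m_1}\le\lambda^{Cr}$ values.

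\emph{Proof of (iii).} Replace the $n\Delta$ vectors $g_{ij}$ by $g'_{ij}$ one at a time. At some step, the acceptance probability changes by at least $\epsilon/(n\Delta)$. Given a challenge $(G,g)$, put $g$ in this position, generate the earlier vectors from $G$ and choose the later ones uniformly. By averaging, all auxiliary randomness can be fixed without reducing the advantage.
\end{proof}

\subsection{The Uncertainty after Training}\label{sec:entropy}

This section does not involve $A$. Let $Z$ be as in Theorem \ref{th:lower}, with entries bounded by $M=n^{o(1)}$, and put
\[
  d=\lceil\tau\rceil,\qquad \eta=\alpha-(d-1)(\alpha-\gamma),\qquad \epsilon=n^{-\eta/2},\qquad \mu=\frac{\delta\eta}{3d}.
\]
From $d-1<\tau\le d$, we have $0<\eta\le\alpha-\gamma$. In particular, $\theta t=o(\epsilon)$.

Let $\xi$ be one row of $X$ and $y=\xi Z$ the corresponding row of $Y$. Define
\[
  \omega_k=|\xi_k|,\qquad \pi_k=\pr{\omega_k=1\mid y},\qquad a_k=\pr{\pi_k\le\epsilon\mid\omega_k=1}.
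\]
Thus $a_k$ is the probability that a non-zero entry of component $k$ still looks unlikely after training.

\begin{lemma}\label{lemma:hidden}
We have $\sum_{k=1}^pa_k\ge\mu p$.
\end{lemma}

\begin{proof}
Let $J$ be the set of components contained in at most $d-1$ problems. Then $d(p-|J|)\le q\tb\le(d-\delta)p$, so $|J|\ge\delta p/d$. Let $y'_l=\sum_{k\in J}\xi_kZ_{kl}$, and let $N_l$ be the number of non-zero terms in this sum. Then $\sum_l\E{N_l}\le(d-1)\theta|J|$.

Write $H$ for the Shannon entropy. Comparison with the geometric distribution $(1-\theta\tb)(\theta\tb)^i$, $i\ge0$, gives
\[
  H(N_l)\le\E{N_l}\log\frac1{\theta\tb}+2\theta\tb .
\]
Given $N_l$, the integer $y'_l$ has at most $(2M+1)^{N_l}$ values. Summing over $l$ and using $q\tb=O(|J|)$, we obtain
\[
  H(y')\le(d-1)\theta|J|\log\frac{2M+1}{\theta\tb}+2q\theta\tb
  \le\theta|J|\big((d-1)(\alpha-\gamma)+o(1)\big)\log n .
\]
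The entries $\xi_{J^c}$ are independent of $(\omega_J,y')$, and given these entries, $y$ and $y'$ determine each other. Since $H(\omega_J)\ge\theta|J|\alpha\log n$, it follows that
\begin{equation}\label{eq:entropy-lower}
\begin{aligned}
  \sum_{k\in J}H(\omega_k\mid y)&\ge H(\omega_J\mid y,\xi_{J^c})=H(\omega_J\mid y')\\
  &\ge H(\omega_J)-H(y')\ge\theta|J|(\eta-o(1))\log n .
\end{aligned}
\end{equation}

For an upper bound, note that $\E{\pi_k}=\theta$ and $\E{\pi_k1_{\{\pi_k\le\epsilon\}}}=\theta a_k$. The binary entropy of $\pi$ is at most $\pi\log(1/\pi)+\pi$. We split its expectation into the ranges $\pi_k>\epsilon$, $1/n\le\pi_k\le\epsilon$ and $\pi_k<1/n$, and find
\[
  H(\omega_k\mid y)\le\theta\,\frac\eta2\log n+\theta a_k\log n+\frac{\log n}n+\theta .
\]
Together with \eqref{eq:entropy-lower}, this yields $\sum_{k\in J}a_k\ge(\eta/2-o(1))|J|\ge\mu p$.
\end{proof}

A sum of uncertain components need not be uncertain, as the training solutions themselves show. The next lemma says that such sums are exceptional.

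\begin{lemma}\label{lemma:unlikely}
Let $c_1=\mu\eta/20$. For all but a fraction $e^{-\mu^2t/2}+o(1)$ of the combinators $z$, the conditional distribution $f(v\mid Y)=\pr{Xz=v\mid Y}$ satisfies
\[
  \pr{f(Xz\mid Y)>n^{-c_1st}}\le e^{-\mu st/32}.
\]
\end{lemma}

\begin{proof}
Choose the support $K$ of $z$ uniformly at random. By Lemma \ref{lemma:hidden} and Hoeffding's inequality for sampling without replacement,
\begin{equation}\label{eq:good1}
  \sum_{k\in K}a_k\ge\frac{\mu t}2
\end{equation}
fails with probability at most $e^{-\mu^2t/2}$. Next, let $W_K=\sum\E{\omega_k\pi_{k'}}$, summed over all ordered pairs of distinct $k,k'\in K$, and let $N=\sum_{k=1}^p\omega_k$. Since $\sum_k\pi_k=\E{N\mid y}$ and $\theta p\ge1$, the average of $W_K$ over $K$ is at most
\[
  \frac{t^2}{p^2}\,\E{N\,\E{N\mid y}}\le\frac{t^2}{p^2}\,\E{N^2}\le2(\theta t)^2=o(\epsilon\theta t).
\]
By Markov's inequality, all but a fraction $o(1)$ of the sets $K$ satisfy
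\begin{equation}\label{eq:good2}
  W_K\le\frac\mu8\,\epsilon\theta t .
\end{equation}

Fix $K$ with \eqref{eq:good1} and \eqref{eq:good2}. Call the row $\xi$ \emph{surprising} if $\xi z\ne0$ and $\sum_{k\in K}\pi_k\le2\epsilon$. For $k\in K$, consider the event
\[
  \omega_k=1,\qquad\pi_k\le\epsilon,\qquad\sum_{k'\in K\setminus\{k\}}\omega_{k'}=0,\qquad\sum_{k'\in K\setminus\{k\}}\pi_{k'}\le\epsilon .
\]
These events are disjoint, and each makes the row surprising. We treat the third condition by a union bound and the fourth by Markov's inequality. The total probability is then at least
\[
  \theta\sum_{k\in K}a_k-(\theta t)^2-\frac{W_K}\epsilon\ge\frac\mu4\,\theta t .
\]
The rows of $X$ are independent. By the Chernoff bound, at least $\mu st/8$ of them are surprising, except with probability $e^{-\mu st/32}$.

By the same independence, $f(Xz\mid Y)$ is a product with one factor for each row. The factor of a surprising row is at most $\pr{\xi z\ne0\mid y}\le\sum_{k\in K}\pi_k\le2\epsilon$. Thus $f(Xz\mid Y)\le(2\epsilon)^{\mu st/8}\le n^{-c_1st}$.
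\end{proof}

\subsection{Proof of the Lower Bounds}\label{sec:lower}

\begin{proof}[Proof of Theorem \ref{th:lower}]
We apply Proposition \ref{prop:matrix} with $r_0=\lceil2s\tb\rceil$ and $r=2\lceil\rho st\rceil$. Note that $r_0\le n/\log^2n$ and $\sqrt n\le r\le n$. For $w=2st$, the bound \eqref{eq:image} becomes
\begin{equation}\label{eq:budget}
  \log|A'\ball(2st)|\le C\left(\frac{\log(2+t/\tb)}{t/\tb}+\frac{\rho\log\lambda}{\log n}\right)st\log n .
\end{equation}
Choose $\kappa$ so that the first term in the parentheses is at most $c_1/(4C)$ whenever $t/\tb\ge\kappa$. The second term has the same bound if $\lambda=\lceil n^{\zeta'}\rceil$ with a sufficiently small constant $0<\zeta'<1/6$. Under the subexponential assumption, take instead $\lambda=\lceil(\log n)^{2/\zeta}\rceil$ and $\rho=c'\log n/\log\log n$ with small $c'$.

In both cases, $\lambda$ is admissible in Proposition \ref{prop:matrix}, and part (i) gives the first claim of the theorem. In the first case $n$ is polynomial in $\lambda$, and in the second $\exp(\lambda^\zeta)\ge n^{\log n}$. Hence, by part (iii), polynomial size circuits distinguish $A$ from $A'$ only with negligible advantage.

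Let $z$ satisfy the conclusion of Lemma \ref{lemma:unlikely}, let $x=Xz$, and let $\mathcal C$ be a polynomial size circuit. We first run $\mathcal C$ with $A'$ in place of $A$. Fix an outcome of $A'$ that satisfies \eqref{eq:budget}. For every $Y$, the set
\[
  O(Y)=\{\mathcal C(A',Z,Y,A'v):v\in\ball(2st)\}
\]
has at most $n^{c_1st/2}$ elements. If the circuit returns $x$, one of the following events occurs:
\begin{enumerate}
  \item $x\notin\ball(2st)$. By the Chernoff bound, this has probability at most $e^{-st/3}$.
  \item $f(x\mid Y)>n^{-c_1st}$. By Lemma \ref{lemma:unlikely}, this has probability at most $e^{-\mu st/32}$.
  \item $x\in O(Y)$ and $f(x\mid Y)\le n^{-c_1st}$. Given $Y$, this has probability at most $|O(Y)|\,n^{-c_1st}\le n^{-c_1st/2}$.
\end{enumerate}
So the success probability with $A'$ is negligible.

Now consider the following test on a matrix $\tilde A$: draw $X$, run $\mathcal C$ on $(\tilde A,Z,XZ,\tilde AXz)$ and accept if the output is $Xz$. For each fixed $X$, this test is a polynomial size circuit. Its acceptance probabilities for $A$ and $A'$ therefore differ negligibly, which proves the second claim.
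\end{proof}

\begin{proof}[Proof of Theorem \ref{th:no-easy}]
Apply Proposition \ref{prop:matrix} with $r_0=\lceil s/\log n\rceil$, $r=2\lceil2st\rceil$ and $\lambda=\lceil n^{\zeta'}\rceil$. Part (i) gives \ref{M2} and \ref{M3}. For sufficiently small $\zeta'>0$, part (ii) gives
\[
  \log|A'\ball(2s)|\le Cs\log\log n+Cst\log\lambda\le\frac\alpha4\,s\log n .
\]
Condition on such an $A'$ and on the columns of $X$ outside the support $K$ of $z$. Each entry of $Xz$ is non-zero with probability $(1-o(1))\theta t$. Hence, except with probability $e^{-cs}$, we have $X_k\in\ball(2s)$ for all $k\in K$ and $\|Xz\|_0\ge st/2$.

On this event, $A'X$ has at most $n^{\alpha st/4}$ values, and so does the output of the circuit. A fixed vector with at least $st/2$ non-zero entries equals $Xz$ with probability at most $(\theta t)^{st/2}$. The success probability with $A'$ is therefore at most $e^{-cs}+(tn^{-\alpha/2})^{st/2}$, up to a negligible term. We pass from $A'$ to $A$ as in the previous proof.
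\end{proof}

\subsection{Proof of the Algorithms}\label{sec:algorithms}

Let $d>\tau$ be any fixed integer and $Z=Z^{(d)}$. With probability $1-o(1)$, all columns of $X$ have between $3s/4$ and $2s$ non-zero entries, and then \ref{M1} ensures that Algorithm \ref{alg:train} computes $Y=XZ$. In the analysis we define the vectors $V_D$ directly from $XZ$, so that their $j$-th entries depend only on row $j$ of $X$.

Put $\nu=\min\{\alpha-\gamma,\ d(\alpha-\gamma)-\alpha\}>0$. Then
\begin{equation}\label{eq:nu}
  \theta\le\theta\tb\le n^{-\nu},\qquad(\theta\tb)^d\le\theta n^{-\nu}.
\end{equation}
Let $D_k$ be the set of the $d$ problems that contain component $k$, and let $d_0=\lfloor\tau\rfloor+1\le d$. Since $(\theta\tb)^{d_0}\le\theta$ and $\theta p\ge1$, the product of any $d_0$ of the primes $q_i$ is at least $(\theta p)^{d_0}/(\theta\tb)^{d_0}\ge p$. Hence
\begin{equation}\label{eq:overlap}
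  |D_k\cap D_{k'}|<d_0\qquad\text{for }k\ne k' .
\end{equation}
In particular, the sets $D_k$ are distinct. We write $X_D=X_k$ if $D=D_k$, and $X_D=0$ for all other sets $D$ of $d$ problems.

Fix a row $j$ and call a component $k$ \emph{active} if $X_{jk}\ne0$. By the Chinese remainder theorem, any $i\ge1$ problems have at most $p(\tb/p)^i+1$ components in common. As $\theta p\ge1$, the expected number of active ones among them is at most $(\theta\tb)^i+\theta$. For non-empty sets $T_1,\dots,T_w$ of problems, a union bound and independence then give
\begin{equation}\label{eq:cover}
  \pr{\exists\text{ distinct active }k_1,\dots,k_w\text{ with all }T_i\subset D_{k_i}}
  \le\prod_{i=1}^w\left((\theta\tb)^{|T_i|}+\theta\right).
\end{equation}

\begin{lemma}\label{lemma:train}
For any distribution of the non-zero entries of $X$, every row $j$ and every set $D$ of $d$ problems,
\begin{equation}\label{eq:entry-error}
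  \pr{(V_D)_j\ne\sign(X_D)_j}\le C\theta n^{-\nu}.
\end{equation}
With probability $1-o(1)$, Algorithm \ref{alg:train} returns exactly the vectors $V_k:=V_{D_k}$, $k=1,\dots,p$, and $\|V_k-\sign(X_k)\|_0\le Csn^{-\nu}$ for all $k$.
\end{lemma}

\begin{proof}
If $(X_D)_j\ne0$, an error requires a second active component in one of the problems of $D$. Both happen together with probability at most $\theta\cdot d\,\theta\tb$.

If $(X_D)_j=0$, an error requires an active component in every problem of $D$, although no active component lies in all of them. Choosing one for each problem partitions $D$ into $w\ge2$ sets as in \eqref{eq:cover}. Expand the product there. One term is $(\theta\tb)^d$, and every other term has a factor $\theta$ and a further factor of at most $\theta\tb$. The number of partitions depends only on $d$, so \eqref{eq:nu} gives \eqref{eq:entry-error}.

The rows are independent and $sn^{-\nu}\ge n^{1-2\alpha}$. By the Chernoff bound, with probability $1-o(1)$ we have $\|V_D-\sign(X_D)\|_0\le Csn^{-\nu}$ for all of the at most $q^d$ sets $D$. The threshold $s/2$ then selects exactly the sets $D_k$.
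\end{proof}

\begin{proof}[Proof of Theorem \ref{th:upper}]
Let $x=Xz$, and let $\Pi=A^+A$ be the orthogonal projection onto the row space of $A$, so that $A^+b=\Pi x$. By \ref{M1}, the kernel of $A$ contains no non-zero $2s\tb$-sparse vector. Therefore
\[
  R:=\rank(A)=\operatorname{tr}\Pi=\|\Pi\|_F^2\ge s\tb .
\]
Fix $k$, write $v=V_k$ and split
\[
  \langle v,\Pi x\rangle=\sum_j\Pi_{jj}v_jx_j+\sum_{i\ne j}\Pi_{ij}v_ix_j .
\]
The pairs $(v_j,x_j)$ are i.i.d., and they have mean zero by symmetry. Moreover, $\E{x_j^2}=\theta t$, and $\E{v_j^2}\le2\theta$ by \eqref{eq:entry-error}.

The second sum has mean zero and second moment
\[
  \sum_{i\ne j}\Pi_{ij}^2\left(\E{v_1^2}\E{x_1^2}+\E{v_1x_1}^2\right)\le4R\theta^2t .
\]
By Chebyshev's inequality, it exceeds $\theta R/8$ in absolute value with probability at most $256t/R\le256(\log n)/s$.

For the first sum, choose an integer constant $\Lambda$ with $(\theta t)^\Lambda\le n^{-3}$ and put $\hat x_j=x_j1_{\{|x_j|\le\Lambda\}}$. Then $\pr{\hat x_j\ne x_j}\le n^{-3}$, so that $\hat x=x$ with probability $1-o(1)$. From $\E{X_{jk}x_j}=\theta z_k$ and \eqref{eq:entry-error}, we obtain
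\[
  \E{v_j\hat x_j}=\theta z_k+O(tn^{-3})+O(\theta n^{-\nu})=\theta(z_k+o(1)).
\]
The terms $\Pi_{jj}v_j\hat x_j$ are independent and bounded by $\Lambda$, and their variances sum to at most $2\Lambda^2\theta R$. By Bernstein's inequality, their sum is within $\theta R/8$ of its mean $\theta R(z_k+o(1))$, except with probability $2e^{-c\theta R}$.

We have $\theta R\ge n^{1-2\alpha}$ and $p\log n=o(s)$. A union bound over $k$ thus shows that, with probability $1-o(1)$,
\[
  \left|\langle V_k,A^+b\rangle-\theta Rz_k\right|<\theta R/2\qquad\text{for all }k .
\]
Hence Algorithm \ref{alg:recover} selects exactly the components with $z_k=1$. By Lemma \ref{lemma:train}, the remainder $x-\sum_kz_kV_k$ has at most $Cstn^{-\nu}\le2s\tb$ non-zero entries. By \ref{M1}, it is recovered in the last step.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:exact}]
Let $w=\lceil3/(\alpha-\gamma)\rceil$ and $d=2wd_0+1$. By Lemma \ref{lemma:train}, Algorithm \ref{alg:train} identifies the sets $D_k$. We estimate $X_{jk}$ by the median of $Y_{jl}$ over $l\in D_k$.

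If this estimate is wrong, at least $wd_0$ problems in $D_k$ contain an active component other than $k$. By \eqref{eq:overlap}, choosing one such component for each of these problems partitions them into at least $w$ sets. By \eqref{eq:cover}, this has probability at most $C(2\theta\tb)^w\le Cn^{-3}$. A union bound over the $np$ entries completes the proof.
\end{proof}

\subsection{Feasibility of the Assumptions}\label{sec:feasible}

We check that our setting lies within that of \cite[Theorems 4.2 and 4.3]{Welper21}, with the parameter $t$ of that paper equal to our $2t$. Random signs satisfy the restricted Bernoulli-Subgaussian model of Assumption (A1). For a fixed RIP constant, Assumption (A2) requires $q\ge p$ and
\[
  n>Cp^2\log^2p,\qquad\frac2p\le\frac sn\le\frac c{\sqrt p},\qquad\srank(A)\ge C\,\frac{nt}s\log\frac{Cp}t .
\]
The first two conditions follow from $\beta<1/2$ and $\alpha<\beta<2\alpha$. The right hand side of the third is $O(n^\alpha\tb\log^2n)$, so it follows from \ref{M3} and $\alpha<1/2$. The uniqueness Assumption (A3) is \ref{M2}. Finally, let the training design have rank $p$. With high probability, $X$ has rank $p$ and $2s$-sparse columns, as shown in \cite[Section 5]{Welper21}. Then \ref{M1} implies that all training problems are solved correctly, which gives (A4).

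\begin{proof}[Proof of Corollary \ref{cor:necessary}]
Apply Theorem \ref{th:lower} with $\gamma=0$, so that $\tau=1$, and with $t\ge\kappa$ so large that $e^{-ct}<\delta/2$. The preceding paragraph verifies the assumptions for $Z=I_p$. For $q=0$, the distribution of $(A,Xz)$ does not depend on $z$, so the conclusion extends from one combinator to all.
\end{proof}

\subsection{Technical Lemmas}\label{sec:technical}

Both lemmas are standard. We include their proofs to fix the constants.

\begin{lemma}\label{lemma:expander}
Let $1\le r\le n$ and $\Delta=\lceil16\log n\rceil$. For $i\le\Delta$ and $j\le n$, let $h_i(j)$ be independent and uniform in $\{1,\dots,64r\}$. The random graph \emph{of order $r$} joins each left vertex $j$ to the right vertices $(i,h_i(j))$. With probability at least $1-2/n$, every left set $T$ with $|T|\le r$ has a neighborhood of size $|\Gamma(T)|\ge\frac78\Delta|T|$.
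\end{lemma}

\begin{proof}
Let $|T|=w$ and expose the $\Delta w$ neighbors one by one. Given the past, each repeats an earlier one with probability at most $1/64$. By the Chernoff bound, there are at least $\Delta w/8$ repetitions with probability at most $(e/8)^{\Delta w/8}\le e^{-\Delta w/8}\le n^{-2w}$. Sum over the at most $n^w$ sets of each size $w\ge1$.
\end{proof}

\begin{lemma}\label{lemma:count}
At most $(2e(1+a))^m$ vectors $v\in\integer^m$ satisfy $\|v\|_1\le am$.
\end{lemma}

\begin{proof}
There are at most $2^m$ choices of the signs and $\binom{\lfloor am\rfloor+m}{m}\le(e(1+a))^m$ choices of the absolute values.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ACL} E.~Abbe, E.~Cornacchia, and A.~Lotfi. Provable advantage of curriculum learning on parity targets with mixed inputs. arXiv:2306.16921, 2023.

\bibitem{AGM} S.~Arora, R.~Ge, and A.~Moitra. New algorithms for learning incoherent and overcomplete dictionaries. In \emph{COLT}, 2014.

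\bibitem{BGIKS} R.~Berinde, A.~C. Gilbert, P.~Indyk, H.~Karloff, and M.~J. Strauss. Combining geometry and combinatorics: a unified approach to sparse signal recovery. In \emph{Allerton Conference}, 2008.

\bibitem{CMS} G.~Chandrasekaran, R.~Meka, and K.~Stavropoulos. Sparse linear regression is easy on random supports. arXiv:2511.06211, 2025.

\bibitem{CCF} M.~Charikar, K.~Chen, and M.~Farach-Colton. Finding frequent items in data streams. In \emph{ICALP}, 2002.

\bibitem{DGR} S.~E. Decatur, O.~Goldreich, and D.~Ron. Computational sample complexity. \emph{SIAM J. Comput.}, 29(3), 2000.

\bibitem{EGH} D.~Eppstein, M.~T. Goodrich, and D.~S. Hirschberg. Improved combinatorial group testing algorithms for real-world problem sizes. \emph{SIAM J. Comput.}, 36(5), 2007.

\bibitem{FR} S.~Foucart and H.~Rauhut. \emph{A Mathematical Introduction to Compressive Sensing}. Birkh\"auser, 2013.

\bibitem{GGJZ} V.~Gandikota, E.~Grigorescu, S.~Jaggi, and S.~Zhou. Nearly optimal sparse group testing. arXiv:1708.03429, 2017.

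\bibitem{Gebhard} O.~Gebhard, M.~Hahn-Klimroth, O.~Parczyk, M.~Penschuck, M.~Rolvien, J.~Scarlett, and N.~Tan. Near optimal sparsity-constrained group testing: improved bounds and algorithms. arXiv:2004.11860, 2020.

\bibitem{GKPV} S.~Goldwasser, Y.~Kalai, C.~Peikert, and V.~Vaikuntanathan. Robustness of the learning with errors assumption. In \emph{Innovations in Computer Science}, 2010.

\bibitem{GVV} A.~Gupte, N.~Vafa, and V.~Vaikuntanathan. Sparse linear regression and lattice problems. arXiv:2402.14645, 2024.

\bibitem{KKMR} J.~A. Kelner, F.~Koehler, R.~Meka, and D.~Rohatgi. Distributional hardness against preconditioned Lasso via erasure-robust designs. arXiv:2203.02824, 2022.

\bibitem{MP} D.~Micciancio and C.~Peikert. Hardness of SIS and LWE with small parameters. In \emph{CRYPTO}, 2013.

\bibitem{MT} M.~Murray and J.~Tanner. Encoder blind combinatorial compressed sensing. \emph{IEEE Trans. Inform. Theory}, 2022.

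\bibitem{Natarajan} B.~K. Natarajan. Sparse approximate solutions to linear systems. \emph{SIAM J. Comput.}, 24(2), 1995.

\bibitem{PW} C.~Peikert and B.~Waters. Lossy trapdoor functions and their applications. In \emph{STOC}, 2008.

\bibitem{Regev} O.~Regev. On lattices, learning with errors, random linear codes, and cryptography. \emph{J. ACM}, 56(6), 2009.

\bibitem{SWW} D.~A. Spielman, H.~Wang, and J.~Wright. Exact recovery of sparsely-used dictionaries. In \emph{COLT}, 2012.

\bibitem{TTS} N.~Tan, W.~Tan, and J.~Scarlett. Performance bounds for group testing with doubly-regular designs. arXiv:2201.03745, 2022.

\bibitem{Welper21} G.~Welper. Non-convex compressed sensing with training data. arXiv:2101.08310, 2021.

\bibitem{Welper23} G.~Welper. Learning trees of $\ell_0$-minimization problems. arXiv:2302.02548, 2023.

\end{thebibliography}

\end{document}
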